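# Data-driven stabilization of unknown switched linear systems: the worst-case cost of a switch for deterministic controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear system with measured state that switches among $p$ modes under a hidden signal. Each mode is known only through noisy offline data. These data are assumed to certify a robustly stabilizing gain and to confine the mode to a ball of radius $r\le 1$. We construct a deterministic controller under which each switch multiplies the state bound by at most $e^{C\Phi}$, where

$$\Phi=1+pr^2+\ln\Big(1+\frac{\ln p}{\ln(2+1/(pr^2))}\Big).$$

The constant $C$ depends on norm bounds, conditioning and decay rates, but not on $p$, $r$ or the dimensions. An average dwell time of order $\Phi$ then gives exponential input-to-state stability. Unlike the theorem of Eising, Liu, Martínez and Cortés, this needs neither distinguishable modes nor assumptions on the timing of the controller.

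For $r\le 1/16$, examples with $p$ inputs and $p+1$ states show that no deterministic controller improves the order of the exponent. If the matrices of a mode may vary within its data-consistent set between visits, the examples also bound the dwell time from below. The order $pr^2$ is then necessary for all deterministic controllers, and the order $\Phi$ for those with $\|u\|\le 4r^{-1/2}\|x\|$.

## I. Introduction

When a plant jumps between linear modes without announcing it, the controller has to search for a suitable gain after every jump. The state may grow during the search, and this growth determines how often jumps can be tolerated. If the modes are known only from noisy experiments, the search slows down, because each mode predicts a range of responses. This paper determines how the worst-case growth depends on the number of modes and on the quality of the experiments.

*Literature review:* Our starting point is the work of Eising, Liu, Martínez and Cortés [1]. Using data informativity [2], [3], they compute one gain per mode and alternate online between mode detection and stabilization. Their main result [1, Theorem VI.4] gives practical exponential stability. It assumes a known online noise bound, pairwise incompatible data sets, and no switches during detection. It also bounds the frequency and the total length of the detection phases. These last conditions concern the closed loop, and for noisy data [1] does not bound the length of a detection phase.

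Other data-driven designs learn each mode afresh [4], [5]. For example, [5] treats controllable modes and small noise, with a dwell time above $2((n+1)m+n)-1$ for $n$ states and $m$ inputs. The convex body chasing method of [6] has a growth exponent proportional to $n(n+m)$ times the variation of the plant.

Discarding gains that fail a decay test is classical [7], as is discarding many candidates at once for time-varying plants [8]. Supervisory control also gives stability under assumptions on the plant variation alone [9], [10]. Our contribution is therefore quantitative. For a time-invariant, partially observed plant that equals one of $p$ well-separated models, Sun and Jadbabaie find the matching controller with high probability under Gaussian noise. They need $O(p\log^2p)$ steps [11], or $O(\alpha\operatorname{polylog}p)$ steps, where $\alpha\le p$ is the independence number of a feedback graph [12]. Chen and Hazan [13] prove a lower bound exponential in the dimension for black-box control. None of these results determines the joint dependence on the number of modes and their uncertainty.

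*Statement of contributions:* Assume that the offline data are informative for stabilization and have radius at most $r\le1$. We give a deterministic controller whose cost per switch is $\exp O(\Phi(p,r))$, where

$$\Phi(p,r):=1+pr^2+\ln\Big(1+\frac{\ln p}{\ln(2+1/(pr^2))}\Big),\qquad \Phi(p,0):=1. \tag{1}$$

Norm bounds, conditioning and decay rates are held fixed here. Each mode with a larger or infinite radius adds a constant to the exponent. Modes may overlap, switches may occur at any time, and no online noise bound is used. For $r\le1/16$, we show that the order of the exponent is optimal among deterministic controllers, in the worst case over dimensions.

The quantity $r^{-2}$ is a signal-to-noise ratio of the offline data, and (1) has three regimes:

- If $r\le p^{-1/2-\alpha}$ for a fixed $\alpha>0$, then $\Phi$ is bounded.
- If $r=p^{-1/2}$, then $\Phi$ has order $\ln\ln p$.
- If $pr^2\ge\ln\ln p$, then $\Phi$ has order $pr^2$, the number of modes divided by the signal-to-noise ratio.

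The proofs borrow several ideas. The doubly logarithmic search follows the signal-to-noise boosting of Indyk, Price and Woodruff for sparse recovery [14], which was shown to be optimal in [15]. Singular directions of differences of Markov parameters are used in [11], [12]. Lemma III.2 is a quantitative version of the fact that stabilizable systems which agree on their controllable subspace share their stabilizing gains [16]. The lower bounds use an adversary that commits to the plant one direction at a time, as in [13]. The main new tool is Lemma IV.2, which designs one bounded input for an arbitrary family of modes.

## II. Problem formulation

Throughout, $\|\cdot\|$ is the Euclidean or the induced norm, and $e_i$ is the $i$th unit vector. Consider

$$x(t+1)=A(t)x(t)+B(t)u(t)+w(t),\qquad t\in\mathbb N=\{0,1,\dots\}, \tag{2}$$

with measured state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$ and an arbitrary disturbance $w$. A hidden signal $\sigma:\mathbb N\to\mathcal P:=\{1,\dots,p\}$, with $p\ge2$, selects the mode.

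For each mode $i$, previously recorded transitions form the columns of matrices $X_-^i$, $U_-^i$ and $X_+^i$. The energy of their noise is bounded by a known matrix $Q^i\succeq0$. The systems consistent with these data form the set

$$\Sigma^i:=\{(A,B):(X_+^i-AX_-^i-BU_-^i)(X_+^i-AX_-^i-BU_-^i)^\top\preceq Q^i\},$$

which we assume to be nonempty.

**Definition II.1 (Admissible plants).** Let $L\ge1$. The plant (2) is *admissible* if $(A(t),B(t))\in\Sigma^{\sigma(t)}$ and $\|[A(t)\ B(t)]\|\le L$ for all $t$. It has *fixed modes* if $(A(t),B(t))$ depends only on $\sigma(t)$.

The plants in [1] have fixed modes, so each is admissible for some $L$. Our controller does not use $L$. We count switches by

$$N(s,t):=|\{k:s<k<t,\ \sigma(k)\ne\sigma(k-1)\}|.$$

A controller is *deterministic* if $u(t)$ is a function of the offline data and of $x(0),\dots,x(t)$.

**Definition II.2 (Cost per switch).** A controller has *cost per switch* at most $G\ge1$ at rate $\zeta\in(0,1)$ if, for every admissible plant and $w=0$,

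$$\|x(t)\|\le G^{N(0,t)+1}\zeta^t\|x(0)\|\qquad\text{for all }x(0)\text{ and }t.$$

Start-up thus counts as one switch.

**Problem 1 (Stabilization with least cost per switch).** Find a deterministic controller that is input-to-state stable under an average dwell-time condition on $\sigma$ alone, and for which $\ln G$ has the least possible order in the number of modes and the uncertainty of the data.

We keep the two phases of [1], but the detection phase no longer tries to identify the mode. It leaves a group of modes that can share one gain, together with a few others. The stabilization phase then tests the whole group at once.

## III. Initialization step

We use the informativity assumption of [1]. It can be checked by a linear matrix inequality [1, Theorem III.2].

**Assumption 1 (Informativity for uniform stabilization).** There are $\lambda\in(0,1)$ and, for each $i\in\mathcal P$, matrices $K_i$ and $P_i\succ0$ such that

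$$(A+BK_i)^\top P_i(A+BK_i)\prec\lambda^2P_i\qquad\text{for all }(A,B)\in\Sigma^i.$$

Let $\Xi^i$ be $X_-^i$ stacked on top of $U_-^i$. Following [1], define the *center* and *radius* of $\Sigma^i$ by

$$Z_i=[A_i\ B_i]:=X_+^i(\Xi^i)^\dagger,\qquad r_i:=\sqrt{\frac{\lambda_{\max}(Q^i)}{\lambda_{\min}(\Xi^i\Xi^{i\top})}},$$

with $r_i:=\infty$ if $\Xi^i$ does not have full row rank.

**Lemma III.1 (Centers and radii; cf. [1, Lemma IV.5]).** *We have $(A_i,B_i)\in\Sigma^i$, and $\|[A\ B]-Z_i\|\le r_i$ for all $(A,B)\in\Sigma^i$.*

*Proof.* Drop the index and write $\theta=[A\ B]$. Since $(X_+-Z\Xi)\Xi^\top=0$,

$$(X_+-\theta\Xi)(X_+-\theta\Xi)^\top=(X_+-Z\Xi)(X_+-Z\Xi)^\top+(\theta-Z)\Xi\Xi^\top(\theta-Z)^\top.$$

For $(A,B)\in\Sigma$, both terms on the right are therefore at most $Q$. This gives the two claims. ∎

Fix $\chi,\kappa,\ell\ge1$ such that, for every $i$,

$$\lambda_{\max}(P_i)\le\chi^2\lambda_{\min}(P_i),\qquad\|K_i\|\le\kappa,\qquad\|Z_i\|\le\ell.$$

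By Assumption 1, a product of $t$ matrices $A+BK_i$ with $(A,B)\in\Sigma^i$ has norm at most $\chi\lambda^t$.

Fix also a target rate $\zeta\in(\lambda,1)$ and a probing amplitude $c>0$, and put $\nu:=(\lambda+\zeta)/2$. A *design constant* is a positive number that depends only on $\lambda,\zeta,\chi,\kappa,\ell,c$. The next lemma shows that a design-constant number of Markov parameters is enough to let two centers share a gain.

**Lemma III.2 (Sharing a gain between modes).** *There are design constants $h\in\mathbb N$, $\delta\le1$ and $\Gamma\ge\chi$ such that, if*

$$\|A_i^kB_i-A_j^kB_j\|\le5\delta\qquad\text{for }k=0,\dots,h,$$

*then $\|(A_i+B_iK_j)^t\|\le\Gamma\nu^t$ for all $t\in\mathbb N$.*

*Proof.* Write $F_i:=A_i+B_iK_i$, $F_j:=A_j+B_jK_j$ and $E:=A_i-A_j$. We have the identities

$$EA_i^kB_i=(A_i^{k+1}B_i-A_j^{k+1}B_j)-A_j(A_i^kB_i-A_j^kB_j),$$

$$F_i^kB_i=A_i^kB_i+\sum_{l=0}^{k-1}A_i^lB_iK_iF_i^{k-1-l}B_i.$$

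For $k<h$ they give $\|EF_i^kB_i\|\le\delta c_1$, where $c_1:=5(1+\ell)(1+\kappa\ell\chi/(1-\lambda))$. For every $k$ we also have $\|EF_i^kB_i\|\le2\ell^2\chi\lambda^k$. Hence

$$\sum_{k\ge0}\nu^{-k-1}\|EF_i^kB_i\|\le\eta:=h\nu^{-h}c_1\delta+\frac{2\ell^2\chi(\lambda/\nu)^h}{\nu-\lambda}.$$

Choose $h$ large, and then $\delta\le 1$ small, so that $\chi\kappa(2\eta+5\delta)\le(\nu-\lambda)/2$.

Let $x(t+1)=(A_i+B_iK_j)x(t)$ with $\|x(0)\|=1$. Fix $T$ and put $\mu:=\max_{t\le T}\nu^{-t}\|x(t)\|$. From

$$x(t)=F_i^tx(0)+\sum_{s<t}F_i^{t-1-s}B_i(K_j-K_i)x(s)$$

we get $\|Ex(t)\|\le\nu^t(2\ell\chi+2\kappa\eta\mu)$ for $t\le T$. The same trajectory satisfies

$$x(t+1)=F_jx(t)+Ex(t)+(B_i-B_j)K_jx(t).$$

Since $\sum_{s<t}\lambda^{t-1-s}\nu^s\le\nu^t/(\nu-\lambda)$, variation of constants yields

$$\mu\le\chi+\frac{\chi\big(2\ell\chi+\kappa(2\eta+5\delta)\mu\big)}{\nu-\lambda}\le\chi+\frac{2\ell\chi^2}{\nu-\lambda}+\frac\mu2.$$

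Thus $\mu\le\Gamma:=2\chi+4\ell\chi^2/(\nu-\lambda)$ for every $T$. ∎

Let $H$ be the least integer with $H>h$ and $\Gamma\nu^H\le\zeta^H/2$. Put $\bar\kappa:=\max\{\kappa,c\}$ and $\Theta(L):=(H+1)(L(1+\bar\kappa))^H$. Define the design constants

$$D:=1+(1+\bar\kappa)\Theta(\ell+1),\qquad
\varepsilon_0:=\frac{10^{-5/2}c\,\delta}{2H^2\ell^HD},\qquad
\varepsilon_1:=\min\Big\{\frac{\varepsilon_0}6,\frac{(1-\nu)\zeta^H}{2\Gamma D}\Big\}.$$

Note that $\varepsilon_1<\varepsilon_0\le1$. The controller has one more parameter, $\varepsilon\in(0,1]$, from which we set

$$\bar\varepsilon:=\min\{\varepsilon,\varepsilon_1\},\qquad
\rho:=\frac{2H^2\ell^HD\bar\varepsilon}{c},\qquad
g_*:=\frac{10^{-5}\delta^2}{\rho^2}=\frac{\varepsilon_0^2}{\bar\varepsilon^2}\ge36. \tag{3}$$

Call mode $i$ *accurate* if $r_i\le\bar\varepsilon$. The free and forced responses of its center are described by

$$O_i:=\begin{bmatrix}A_i\\ \vdots\\ A_i^H\end{bmatrix},\qquad
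M_i:=\begin{bmatrix}B_i\\ \vdots\\ A_i^{H-1}B_i\end{bmatrix}.$$

For accurate $j$, let $\mathcal N_j$ be the set of accurate modes $i$ with $\|M_i-M_j\|\le5\delta$. For inaccurate $j$, let $\mathcal N_j:=\{j\}$.

## IV. Mode detection phase

### A. Testing compatibility on one block

We divide time into *blocks* $\{t_0,\dots,t_0+H-1\}$, where $t_0$ is a multiple of $H$. Let $\bar w$ be the largest value of $\|w(t)\|$ on a block. The block is *quiet* if $\bar w<\bar\varepsilon\|x(t_0)\|$. This notion is used only in the analysis.

All our inputs satisfy $\|u(t)\|\le\bar\kappa\|x(t)\|$. Hence $\|x(t+1)\|\le L(1+\bar\kappa)\|x(t)\|+\|w(t)\|$, and

$$\|x(t)\|\le\Theta(L)\max\{\|x(t_0)\|,\bar w\},\qquad t_0\le t\le t_0+H. \tag{4}$$

A *detection block* applies $u(t_0)=c\|x(t_0)\|v$ for some $\|v\|\le1$, followed by $H-1$ zero inputs. Let $Y$ be the stack of $x(t_0+1),\dots,x(t_0+H)$. Mode $i$ *passes* if

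$$\|Y-O_ix(t_0)-M_iu(t_0)\|<\tfrac12c\rho\|x(t_0)\|. \tag{5}$$

If $x(t_0)=0$, no mode passes.

**Lemma IV.1 (The active mode passes).** *Consider a quiet block on which $\sigma$ is constant and equal to an accurate mode $i$. Then, on this block,*

$$d(t):=x(t+1)-A_ix(t)-B_iu(t)\quad\text{satisfies}\quad\|d(t)\|<D\bar\varepsilon\|x(t_0)\|. \tag{6}$$

*If it is a detection block, then $i$ passes.*

*Proof.* By Lemma III.1, the plant is within $\bar\varepsilon\le1$ of $Z_i$ on the block, so (4) holds with $\ell+1$ in place of $L$. Combining this with $\|d(t)\|\le\bar\varepsilon(1+\bar\kappa)\|x(t)\|+\bar w$ gives (6).

The residual in (5) consists of $H$ vectors. Each is a sum of at most $H$ terms $A_i^kd(t)$ with $k<H$. Its norm is therefore less than $H^2\ell^HD\bar\varepsilon\|x(t_0)\|=\frac12c\rho\|x(t_0)\|$. ∎

### B. Choosing the input

Suppose $x(t_0)\ne0$ and put $y_i:=O_ix(t_0)/(c\|x(t_0)\|)$. Say that modes $i$ and $j$ *collide* if

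$$\|(y_i+M_iv)-(y_j+M_jv)\|\le\rho.$$

Any two modes that pass (5) collide.

To separate $g$ modes, one could superpose one direction for each pair. Each direction would then receive an amplitude of order $1/g$, which is too small for our purpose. The next lemma uses far fewer directions.

**Lemma IV.2 (Input design for a pool of modes).** *Let $S'$ be a set of $g$ accurate modes, with $1\le g\le g_*$, and let the vectors $y_i$, $i\in S'$, be arbitrary. There is $v$ with $\|v\|\le1$ such that every nonempty set $\mathcal C\subseteq S'$ of pairwise colliding modes contains a mode $j$ with*

$$|\mathcal C\setminus\mathcal N_j|\le g\,(g/g_*)^{1/5}.$$

*Proof.* Put $f:=\frac1{10}(g/g_*)^{1/5}$ and $k:=\lceil1/f\rceil\le2/f$. By (3), $\rho\sqrt g/\delta=f^{5/2}$, and so

$$\pi:=\rho\sqrt{gk}/\delta\le\sqrt2f^2.$$

*Step 1: grouping the modes.* Call a set of modes *separated* if $\|M_i-M_j\|>\delta$ for all distinct $i,j$ in it. Greedily grow a separated subset of the remaining modes. Whenever it reaches size $k$, remove it and start again.

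This produces at most $g/k$ disjoint separated *groups* of size $k$ and a remainder $I_0$. It ends with a maximal separated set $J\subseteq I_0$ with $|J|<k$. By maximality, each $i\in I_0$ has some $i'\in J$ with $\|M_i-M_{i'}\|\le\delta$.

For each unordered pair $e=\{i,j\}$ inside a group or inside $J$, choose a unit vector $v_e$ with $\|(M_i-M_j)v_e\|=\|M_i-M_j\|$. There are at most $gk/2$ such vectors.

Say that a pair $\{i,j\}$ has *type 1* if it lies inside a group. It has *type 2* if it lies in $I_0$ and $\|M_i-M_j\|>5\delta$. For a pair of either type,

$$\|(M_i-M_j)v_e\|>\delta\qquad\text{for some }e. \tag{7}$$

For type 1, take $e=\{i,j\}$. For type 2, we have $\|M_{i'}-M_{j'}\|>3\delta$, so $e=\{i',j'\}$ works by the triangle inequality.

*Step 2: superposing the directions.* Let $v:=(gk)^{-1/2}\sum_e\xi_ev_e$, with the $\xi_e$ independent and uniform on $[-1,1]$. Then $\mathbb E\|v\|^2\le1/6$.

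Take a pair of either type, with $e$ as in (7), and condition on all coefficients except $\xi_e$. The pair collides only when $\xi_e$ lies in an interval of length at most $2\rho\sqrt{gk}/\delta$. It therefore collides with probability at most $\pi$.

Let $n_1$ and $n_2$ count the colliding pairs of the two types. Then $\mathbb En_1\le\pi gk/2$ and $\mathbb En_2\le\pi g^2/2$. By Markov's inequality,

$$\|v\|<1,\qquad n_1\le2\pi gk,\qquad n_2\le2\pi g^2 \tag{8}$$

hold together with probability at least $1-\frac16-\frac14-\frac14=\frac13$. Fix any $v$ satisfying (8).

*Step 3: counting.* A group containing $q\ge1$ modes of $\mathcal C$ contains at least $q-1$ colliding pairs. Hence $|\mathcal C\setminus I_0|\le g/k+n_1$.

Let $\mathcal C_0:=\mathcal C\cap I_0$. If $\mathcal C_0$ is empty, take any $j\in\mathcal C$. Otherwise, averaging over $j\in\mathcal C_0$ gives one with

$$|\mathcal C_0\setminus\mathcal N_j|\le\min\{|\mathcal C_0|,\,2n_2/|\mathcal C_0|\}\le\sqrt{2n_2}.$$

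In both cases,

$$|\mathcal C\setminus\mathcal N_j|\le g\big(1/k+2\pi k+2\sqrt\pi\big)\le(1+4\sqrt2+2^{5/4})fg\le10fg.\qquad∎$$

*Remark IV.3 (Computing the input).* Conditions (8) can be checked before the input is applied, and they define a nonempty open set. To make the controller deterministic, take the first vector of a fixed enumeration of $\mathbb Q^m$ that satisfies them. In practice one can sample as in Step 2, which takes at most three draws on average. The guarantees below hold for every choice that satisfies (8). •

## V. Stabilization phase and detecting switches

A *stabilization block* with index $j$ applies $u(t)=K_jx(t)$ for $H$ steps. It *succeeds* if

$$\|x(t_0+H)\|\le\zeta^H\|x(t_0)\|, \tag{9}$$

and *fails* otherwise. A failure is evidence against every mode in $\mathcal N_j$.

**Lemma V.1 (A gain works on its whole neighborhood).** *A quiet stabilization block with index $j$ succeeds if $\sigma$ is constant on it and equal to some $i\in\mathcal N_j$.*

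*Proof.* If $j$ is accurate, then so is $i$, and $x(t+1)=(A_i+B_iK_j)x(t)+d(t)$ with $d$ as in (6). Since $H>h$, Lemma III.2 applies. It gives

$$\|x(t_0+H)\|\le\Big(\Gamma\nu^H+\frac{\Gamma D\bar\varepsilon}{1-\nu}\Big)\|x(t_0)\|\le\zeta^H\|x(t_0)\|,$$

by the choice of $H$ and $\varepsilon_1$.

If $j$ is inaccurate, then $i=j$. Assumption 1 gives the factor $\chi\lambda^H+\chi\bar\varepsilon/(1-\lambda)$, which is no larger than the one above. ∎

## VI. Stabilization via online switched controller

### A. Switched controller design

> *Informal description:* The controller keeps a set $S$ of candidate modes. It first tries the inaccurate modes one at a time. After that, each round probes a pool of candidates and selects the gain that covers the most survivors. The gain stays in use until it fails, and then all modes that it covers are deleted. When no candidate is left, the set is refilled.

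Let $g_1:=\lfloor g_*/32\rfloor$. By (3), $g_1\ge\max\{1,g_*/64\}$. Free choices of modes below are resolved by smallest index.

**Algorithm 1 (Data-driven switched controller).**

1. Start an *epoch* by setting $S\leftarrow\mathcal P$.
2. Start a *round*. If $S$ contains an inaccurate mode, call it $j$ and go to step 5.
3. Choose a pool $S'\subseteq S$ of $\min\{|S|,g_1\}$ modes. Run one detection block with $v$ from Lemma IV.2, or with $v=0$ if the state is zero. Delete from $S$ all modes that do not pass (5). If $S=\varnothing$, go to step 1.
4. Put $\mathcal C:=S'\cap S$. If $\mathcal C\ne\varnothing$, choose $j\in\mathcal C$ minimizing $|\mathcal C\setminus\mathcal N_j|$. Otherwise choose any $j\in S$.
5. Run stabilization blocks with index $j$ until one fails. Then set $S\leftarrow S\setminus\mathcal N_j$.
6. If $S=\varnothing$, go to step 1. Otherwise go to step 2.

Online, the controller stores two subsets of $\mathcal P$, an index, its position in the algorithm, and the measurements of the current block. Step 5 may last forever, in which case the epoch never ends.

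Write $p_\varepsilon:=|\{i\in\mathcal P:r_i>\varepsilon\}|$.

**Lemma VI.1 (Number of rounds).** *There is a design constant $C_1$ such that every epoch has at most $R:=C_1(\Phi(p,\varepsilon)+p_\varepsilon)$ rounds.*

*Proof.* At most $p_{\bar\varepsilon}$ rounds use an inaccurate mode. By Lemma IV.2, any other completed round leaves at most $g(g/g_*)^{1/5}$ members of its pool in $S$, where $g=|S'|$.

If such a round starts with $|S|>g_1$, it deletes at least $g_1/2\ge g_*/128$ modes. There are thus at most $1+128p/g_*$ rounds of this kind, including a possible unfinished one.

The remaining rounds have $S'=S$. At the start of the first of them,

$$g_*/|S|\ge\omega:=\max\{32,g_*/p\}.$$

From one round to the next, the ratio $g_*/|S|$ is raised at least to the power $6/5$. While $S$ is nonempty, the ratio is at most $g_*\le p\omega$. If there are $q\ge1$ such rounds, then $(6/5)^{q-1}\le1+\ln p/\ln\omega$.

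The total number of rounds is therefore at most

$$p_{\bar\varepsilon}+2+\frac{128\,p\bar\varepsilon^2}{\varepsilon_0^2}+6\ln\Big(1+\frac{\ln p}{\ln\omega}\Big). \tag{10}$$

Since $2+1/(p\bar\varepsilon^2)\le2\omega/\varepsilon_0^2$, we have

$$\ln\big(2+1/(p\bar\varepsilon^2)\big)\le\big(1+\ln(2/\varepsilon_0^2)\big)\ln\omega.$$

So (10) is at most $p_{\bar\varepsilon}$ plus a design constant times $\Phi(p,\bar\varepsilon)$, and $\Phi(p,\bar\varepsilon)\le\Phi(p,\varepsilon)$. Finally, $p_{\bar\varepsilon}=p_\varepsilon$ if $\varepsilon\le\varepsilon_1$, and otherwise $p_{\bar\varepsilon}\le p\le\Phi(p,\varepsilon)/\varepsilon_1^2$. ∎

**Lemma VI.2 (Why an epoch ends).** *If an epoch ends and all its blocks are quiet, then $\sigma$ is not constant on it.*

*Proof.* Suppose that $\sigma\equiv i$ on the epoch. Step 3 runs only when all candidates are accurate, so by Lemma IV.1 it does not delete $i$. By Lemma V.1, neither does step 5. Hence $S$ never becomes empty, a contradiction. ∎

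### B. Stability analysis of the closed-loop system

**Theorem VI.3 (Stability and cost per switch).** *Let Assumption 1 hold, and let $\zeta\in(\lambda,1)$, $c>0$ and $\varepsilon\in(0,1]$. There is a constant $C$, depending only on $\lambda,\zeta,\chi,\kappa,\ell,c$ and $L$, such that the following holds with*

$$G:=\exp\big(C(\Phi(p,\varepsilon)+p_\varepsilon)\big).$$

*For every admissible plant, every disturbance, every $x(0)$ and every $t\ge1$, the closed loop under Algorithm 1 satisfies*

$$\|x(t)\|\le\max\Big\{G^{N(0,t)+1}\zeta^t\|x(0)\|,\ \frac1\varepsilon\max_{s<t}G^{N(s,t)+1}\zeta^{t-s}\|w(s)\|\Big\}. \tag{11}$$

*In particular, suppose that $\sigma$ has average dwell time $\tau$ in the sense of [17], that is, $N(s,t)\le N_0+(t-s)/\tau$ for all $s<t$. If*

$$\tau>\frac{C(\Phi(p,\varepsilon)+p_\varepsilon)}{\ln(1/\zeta)}, \tag{12}$$

*then, with $a:=\zeta G^{1/\tau}<1$ and $b:=G^{N_0+1}$,*

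$$\|x(t)\|\le b\,a^t\|x(0)\|+\frac b\varepsilon\max_{s<t}a^{t-s}\|w(s)\|. \tag{13}$$

The Appendix contains the proof. Tuning $\varepsilon$ to the data gives the bound stated in the introduction.

**Corollary VI.4 (Dependence on the largest radius).** *Let $r:=\min\{1,\max_ir_i\}$ and $\varepsilon:=\max\{r,1/p\}$. Then, in Theorem VI.3, $\ln G\le3C\,\Phi(p,r)$.*

*Proof.* If all $r_i\le1$, then $p_\varepsilon=0$, and either $\varepsilon=r$ or $\Phi(p,\varepsilon)=\Phi(p,1/p)<3$. Otherwise $\varepsilon=r=1$ and $p_\varepsilon\le p\le\Phi(p,1)$. ∎

*Remark VI.5 (Comparison with [1, Theorem VI.4]).* If $\|w(t)\|\le q$, then (13) gives $\|x(t)\|\le ba^t\|x(0)\|+bq/\varepsilon$, which is the type of estimate obtained in [1]. Here $q$ need not be known, and $x(t)\to0$ whenever $w(t)\to0$. The incompatibility assumption and all three closed-loop timing assumptions of [1] are replaced by the condition (12) on the plant's switching signal.

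The two theorems concern different controllers. Our constant $C$ is large, and we do not claim a numerically smaller threshold on examples where the detection phase of [1] happens to be short. •

## VII. Optimality of the bounds

Let $p\ge2$, $0<r\le1/16$ and $\gamma\in\{0,1/12\}$. Write $x=(y,z)\in\mathbb R\times\mathbb R^p$ and let $u\in\mathbb R^p$. For $\beta\in\mathbb R^p$, consider

$$y(t+1)=3y(t)+\beta^\top u(t),\qquad z(t+1)=\gamma u(t). \tag{14}$$

Let $Z_i$ be the matrix $[A\ B]$ of (14) for $\beta=e_i$. Mode $i$ is described by the $2p+1$ one-step experiments

$$\Xi^i=I_{2p+1},\qquad X_+^i=Z_i,\qquad Q^i=r^2I_{p+1}. \tag{15}$$

Then $\Sigma^i$ is exactly the ball of radius $r_i=r$ around $Z_i$. It contains (14) whenever $\|\beta-e_i\|\le r$.

For $K_ix:=-3ye_i$ and $(A,B)\in\Sigma^i$, we have $\|A+BK_i\|\le3\gamma+r\sqrt{10}<1/2$. Thus Assumption 1 holds with $P_i=I$, and we may take $\lambda=1/2$, $\chi=1$, $\kappa=3$ and $\ell=L=4$ for all $p$ and $r$. Since $\|Z_i-Z_j\|=\sqrt2>2r$ for $i\ne j$, the data are also pairwise incompatible, as [1] requires.

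**Theorem VII.1 (Lower bounds for deterministic controllers).** *Consider the data (15), with $w=0$ and $x(0)=(1,0)$. There is a nonnegative integer $T\ge\frac12\Phi(p,r)-3$ such that the following hold for every deterministic controller.*

*(i) If $\gamma=1/12$, some time-invariant plant in one of the sets $\Sigma^i$ gives $\sup_t\|x(t)\|\ge2^T$.*

*(ii) If $pr^2\ge1$, some admissible plant, whose mode and matrices change only at multiples of $\lfloor pr^2\rfloor$, gives $\|x(t)\|\ge3^t$ for all $t$.*

*(iii) Let $\gamma=0$ and $T\ge1$, and suppose that the controller always satisfies $\|u(t)\|\le4r^{-1/2}\|x(t)\|$. Then some admissible plant, whose mode and matrices change only at multiples of $T$, gives $\|x(t)\|\ge2^t$ for all $t$.*

This is also proved in the Appendix. By (i), every deterministic controller has $\ln G\ge(\frac12\Phi-3)\ln2$, even for fixed modes. Corollary VI.4 therefore has the optimal order and solves Problem 1.

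For admissible plants, (ii) shows that the resulting dwell time has the optimal order when $pr^2\ge\ln\ln p$. By (iii), it has the optimal order in all three regimes among controllers with the stated gain bound. On these examples, that class contains Algorithm 1 whenever $c\le16$.

*Remark VII.2 (Scope of the lower bounds).* The possible switching instants are fixed in advance, so revealing them to the controller does not help. In (ii) and (iii), a mode may have different matrices on different visits. These two parts therefore do not assert instability for fixed modes. The theorem also says nothing about probabilistic guarantees, or about dimensions that stay bounded as $p$ grows. •

## VIII. Conclusions

For informative offline data of radius $r\le1/16$, we have determined the worst-case cost of a hidden switch under deterministic control. With norm bounds, conditioning and decay rates fixed and the dimensions unrestricted, its logarithm has order $\Phi(p,r)$. The upper bound extends to arbitrary radii and gives exponential input-to-state stability under an average dwell-time condition on the plant alone.

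We have not optimized the constants or the disturbance gain $b/\varepsilon$. Nor have we decided whether controllers of unbounded gain can remove the doubly logarithmic term from the dwell time by accepting a larger overshoot.

## Appendix

### Proof of Theorem VI.3

We restart the estimate at the last block that is not quiet, and charge all later growth to switches.

Put $\Lambda:=\Theta(L)\zeta^{-H}\ge1$ and $t_k:=kH$. Let $\bar w_k$ be the largest value of $\|w\|$ on block $k$, which starts at $t_k$. By (4),

$$\|x(t')\|\le\Lambda\zeta^{t'-t_k}\max\{\|x(t_k)\|,\bar w_k\},\qquad t_k\le t'\le t_{k+1}. \tag{16}$$

On a quiet block, the maximum in (16) equals $\|x(t_k)\|$. On any other block, it is at most $\bar w_k/\bar\varepsilon$.

Fix $t\ge1$. By causality, we may set $w(s)=0$ for $s\ge t$. Let $k_1$ be the index of the block containing $t-1$. Let $k_0$ be the largest index in $\{0,\dots,k_1\}$ of a block that is not quiet, and choose $s<t$ in that block with $\|w(s)\|=\bar w_{k_0}$. If there is no such block, put $k_0:=-1$ and $s:=0$.

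Call a block *costly* if it is a detection block or a failed stabilization block. By Lemma VI.1, an epoch has at most $2R$ costly blocks.

Consider the blocks with $k_0<k<k_1$, all of which are quiet. Apart from the first and the last, every epoch that meets these blocks is completed and consists entirely of them. By Lemma VI.2, each such epoch contains its own switch counted by $N(s,t)$. Hence at most $2R(N(s,t)+2)$ of these blocks are costly.

By (16), each costly one multiplies $\|x\|$ by at most $\Lambda\zeta^H$. By (9), each of the others multiplies it by at most $\zeta^H$. Applying (16) also to block $k_1$, and to block $k_0$ when $k_0\ge0$, we obtain

$$\|x(t)\|\le\Lambda^{2R(N(s,t)+2)+2}\times
\begin{cases}
\zeta^t\|x(0)\|,&k_0=-1,\\
\zeta^{t-t_{k_0}}\|w(s)\|/\bar\varepsilon,&k_0\ge0.
\end{cases}$$

In the second case, $\zeta^{t-t_{k_0}}\le\zeta^{t-s}$ and $\bar\varepsilon\ge\varepsilon\varepsilon_1$. Moreover, $2R(N+2)+2\le(4R+2)(N+1)$ for every $N\ge0$. Thus (11) holds for every $G\ge\Lambda^{4R+2}/\varepsilon_1$. Since $\Phi\ge1$, it suffices to take

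$$C:=(4C_1+2)\ln\Lambda+\ln(1/\varepsilon_1).$$

Finally, the average dwell-time condition gives $G^{N(s,t)+1}\zeta^{t-s}\le b\,a^{t-s}$, and (12) is equivalent to $a<1$. This proves (13). ∎

### Proof of Theorem VII.1

Put $T_1:=\lfloor pr^2\rfloor$ and $V:=\max\{64,1/(pr^2)\}$. Let $T_2$ be the largest integer $k\ge1$ with $V^{2^k}\le1/r$, or zero if there is none. Clearly $T_1\le p$. Also $T_2\le p$, because $T_2\ge1$ implies $p\ge1/(r^2V)\ge V^{2^{T_2+1}-1}$.

**Lemma A.1 (Keeping the input ineffective).** *Fix a deterministic controller, a history up to time $t_0$, and $k\in\{1,2\}$ with $T_k\ge1$. There are $i\in\mathcal P$ and $\beta$ with $\|\beta-e_i\|\le r$ such that the closed loop with (14) satisfies, for $t_0\le t<t_0+T_k$,*

$$\beta^\top u(t)=0\quad\text{if }k=1,\qquad\qquad|\beta^\top u(t)|\le\tfrac14\sqrt r\,\|u(t)\|\quad\text{if }k=2.$$

*Proof.* We construct the trajectory first and the plant afterwards. At step $s=1,\dots,T_k$, the controller produces $u=u(t_0+s-1)$. Extend the orthonormal vectors $f_1,\dots,f_{s-1}$ by a unit vector $f_s$, orthogonal to them, such that $u\in\operatorname{span}\{f_1,\dots,f_s\}$. This is possible because $T_k\le p$. Choose a number $\alpha_s$ as described below, and advance (14) with $\sum_{l\le s}\alpha_lf_l^\top u$ in place of $\beta^\top u$.

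Write $f_{s,i}:=e_i^\top f_s$. Suppose that, at the end, some $i$ satisfies

$$\sum_s(\alpha_s-f_{s,i})^2\le r^2. \tag{17}$$

Then $\beta:=e_i+\sum_s(\alpha_s-f_{s,i})f_s$ has $\|\beta-e_i\|\le r$ and $\beta^\top f_s=\alpha_s$ for all $s$. As the controller is deterministic, this fixed $\beta$ reproduces the constructed trajectory. Along it, $|\beta^\top u(t)|\le(\sum_s\alpha_s^2)^{1/2}\|u(t)\|$.

*The case $k=1$.* Take all $\alpha_s=0$. Since $\sum_i\sum_sf_{s,i}^2=T_1\le pr^2$, some $i$ satisfies (17). This is the averaging argument behind the classical formula for the Kolmogorov widths of the cross-polytope.

*The case $k=2$.* Let $m_s:=1/(r^2V^{2^s})$, so that $m_0\le p$. We construct sets $\mathcal P=S_0\supseteq S_1\supseteq\cdots$ with $|S_s|\ge m_s$.

At step $s$, put $W:=V^{2^{s-1}}$. Since $f_s$ is a unit vector, at most $m_{s-1}/2$ indices have $f_{s,i}^2>2/m_{s-1}=2r^2W$. Hence at least $m_{s-1}/2$ members of $S_{s-1}$ have

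$$f_{s,i}\in[-r\sqrt{2W},\,r\sqrt{2W}].$$

Split this interval into $\lceil2^s\sqrt{2W}\rceil$ equal pieces, each of length at most $2^{1-s}r$. Since $\sqrt W\ge2^{3\cdot2^{s-1}}\ge2^{s+2}$, the number of pieces is at most $2^{s+1}\sqrt W\le W/2$. Some piece therefore contains $f_{s,i}$ for at least $m_{s-1}/W=m_s$ members of $S_{s-1}$. Let these members form $S_s$, and let $\alpha_s$ be the midpoint of the piece.

The set $S_{T_2}$ is nonempty. Each of its members has $|\alpha_s-f_{s,i}|\le2^{-s}r$ for all $s$, which implies (17). Finally,

$$\sum_s\alpha_s^2\le2r^2\sum_{s=1}^{T_2}V^{2^{s-1}}\le4r^2V^{2^{T_2-1}}\le\frac{4r^2V^{2^{T_2}}}{64}\le\frac r{16}.\qquad∎$$

*Proof of Theorem VII.1.* Let $T:=\max\{T_1,T_2\}$. The definition of $T_2$ gives $\ln(1/r)<2^{T_2+1}\ln V$, and so

$$\ln p=2\ln(1/r)+\ln(pr^2)\le2^{T+2}\ln V+T.$$

Also $\ln(2+1/(pr^2))\ge\max\{\ln2,\frac16\ln V\}$. Therefore

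$$1+\frac{\ln p}{\ln(2+1/(pr^2))}\le1+24\cdot2^T+\tfrac32T\le26\cdot2^T.$$

Since $pr^2\le T+1$, it follows that $\Phi(p,r)\le2+T+\ln26+T\ln2\le2T+6$, as required.

(i) The claim is trivial if $T=0$. If $T=T_1\ge1$, Lemma A.1 gives $y(T)=3^T$. Otherwise $T=T_2\ge1$, and we apply the lemma with $k=2$.

If $|\beta^\top u(t)|\le|y(t)|$ for all $t<T$, then $|y(T)|\ge2^T$. If not, consider the first $t<T$ at which this inequality fails. Then $|y(t)|\ge1$, so $\|u(t)\|>4r^{-1/2}$ and $\|z(t+1)\|>\frac13r^{-1/2}$. This exceeds $2^T$, because

$$2^{T_2}\le\frac{\ln(1/r)}{\ln64}\le\frac{2r^{-1/2}}{e\ln64}<\tfrac13r^{-1/2}.$$

(ii) Apply Lemma A.1 with $k=1$ on consecutive intervals of length $T_1$, using on each the mode and the vector $\beta$ that it provides. The resulting plant is admissible, and $y(t)=3^t$.

(iii) If $T=T_1$, use (ii). Otherwise apply Lemma A.1 with $k=2$ on consecutive intervals of length $T_2$. Since $\gamma=0$, we have $z\equiv0$ and $\|x(t)\|=|y(t)|$. The gain bound gives $|\beta^\top u(t)|\le|y(t)|$, and hence $|y(t+1)|\ge2|y(t)|$ for all $t$. ∎
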